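\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\ut}{\underline{t}}
\newcommand{\tod}{\overset{d}{\longrightarrow}}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of the limit theorems for drift estimation\\ in discretely sampled SPDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\noindent\begin{tabular}{l p{360pt}}
\hline\\[-.4em]
\textsc{Abstract:} & We revisit the maximum likelihood estimator (MLE) of the drift in a fractional stochastic heat equation, computed from $N$ Fourier modes observed on $[0,T]$, either continuously or on a grid with $M$ steps. One variance inequality and the Brownian time change give the strong consistency and asymptotic normality theorem of Cialenco, Delgado-Vences and Kim for continuous observations. The same two facts settle the discrete case, where the growth conditions originally stated turn out to be insufficient. For zero initial data, the discretized MLE is consistent if and only if $TN^{2\beta/d}/M\to0$, and it has the Gaussian limit of the MLE if and only if $T^3N^{6\beta/d+1}/M^2\to0$. Sufficiency of these conditions was found earlier by Douissi and Alshahrani. After a bias correction, the first condition alone gives asymptotic normality.\\[.5em]
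\textsc{Keywords:} & stochastic heat equation, spectral estimator, discretization bias, time change.\\
\textsc{MSC2020:} & 60H15, 62F12, 62M05\\[.6em]
\hline
\end{tabular}}

\section{Introduction}

The leading drift coefficient of a parabolic stochastic partial differential equation (SPDE) can often be recovered from a single trajectory on a bounded time interval. In the spectral approach one observes $N$ Fourier modes and lets $N\to\infty$; see \cite{HR95} and the surveys \cite{Lot09,Cia18}. Modes sampled at discrete times were considered in \cite{PR97}, and observations in the physical domain in \cite{CH20,HT21}, among other works.

Cialenco, Delgado-Vences and Kim \cite{CDK19} allowed $N$, the horizon $T$ and the number $M$ of time steps to grow together. They treat the continuous time MLE by limit theorems for independent summands, and again by Malliavin calculus. They then pass to the discretized MLE by estimating three discretization errors in mean square, which involves products of the modes at four different times. The closest later work is that of Douissi and Alshahrani \cite{DA25}. Working in the framework of Wiener chaos, they prove limit theorems for both estimators, with rates in the Wasserstein distance. In discrete time they start from the exact autoregression satisfied by each mode, and their growth conditions are stronger than those of \cite{CDK19}.

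\smallskip\noindent
\textbf{The purpose of this note} is to derive the limit theorems for both estimators from one short argument. The results are as follows.\footnote{Statement and equation numbers of \cite{CDK19,DA25} refer to the arXiv versions.}
\begin{itemize}
\item[$\rhd$] In Section~\ref{sec:cont} we prove \cite[Theorem~3.1]{CDK19}, for all $\beta>0$ rather than $\beta>1/2$, and with almost sure convergence uniform in $T$. The original proof takes the initial value to be zero. We obtain consistency for every initial value, and the stated Gaussian limit for exactly those initial values for which it is true.
\item[$\rhd$] In Section~\ref{sec:disc} we turn to \cite[Theorems~4.4 and~4.5]{CDK19}. \emph{These two theorems are false as stated}; Remark~\ref{rem:false} gives counterexamples. We prove their conclusions under the growth conditions of \cite{DA25}, with $T$ fixed or growing, and show that these conditions are also necessary. We have not found the necessity in the literature. Finally, a bias-corrected estimator is shown to be asymptotically normal in the whole range claimed in \cite[Theorem~4.5]{CDK19}.
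\end{itemize}

Three observations shorten the proofs. First, a single inequality concentrates the denominator of the estimator under both sampling schemes, and it uses the law of a mode at only one time. Second, under both schemes the noise term is a continuous martingale whose bracket is essentially that denominator. Third, the discretization bias is a weighted average of deterministic numbers, so it can be bounded pathwise. We therefore need no covariances between different times, no cumulants, no Lindeberg condition and no comparison of sums with integrals. Unlike \cite{DA25}, we do not obtain rates of normal approximation.

The individual tools are known. Martingale limit theorems are the classical route to the asymptotics of drift estimators \cite{Kut04,Lot09}. Our variance inequality adapts the Cauchy--Schwarz step in \cite[(3.11)]{CDK19}, and the decomposition \eqref{eq:dec} is \cite[(30)]{DA25}. The discretization bias is familiar for ergodic diffusions \cite{FZ89}, and our correction is an instance of the martingale estimating functions of \cite{BS95}. The three lemmas that we use are proved in Appendix~\ref{app}.

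\smallskip\noindent
\textbf{Questions not treated here.} We do not study the corrected estimator on grids for which $TN^{2\beta/d}/M\not\to0$, nor the further error that arises when the modes are computed from point values of the solution.

\section{Setting and two auxiliary results}\label{sec:setup}

Let $G\subset\mathbb{R}^d$ be a smooth bounded domain. Let $h_k$ be the orthonormal Dirichlet eigenfunctions of $-\Delta$ on $G$, with eigenvalues $0<\lambda_1^2\le\lambda_2^2\le\cdots$. By Weyl's law, $\lambda_k^2\simeq\varpi k^{2/d}$ for some $\varpi>0$, where $\simeq$ means that the ratio tends to one. Write $H^s$ for the space with squared norm $\sum_k\lambda_k^{2s}(\cdot,h_k)^2$. The model is
\begin{equation*}
\mathrm{d}U+\theta_0(-\Delta)^\beta U\dif t=\sigma\sum_{k\ge1}\lambda_k^{-\gamma}h_k\dif w_k(t),\qquad U(0)=U_0 .
\end{equation*}
Here the $w_k$ are independent standard Brownian motions, $\theta_0,\beta,\sigma>0$, and $U_0\in H^s$ is nonrandom, with $s\ge0$ and $2(\gamma-s)>d$. The unknown parameter is $\theta_0$. Put
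\[
p=2\beta/d,\qquad \mu_k=\lambda_k^{2\beta}\simeq\varpi^\beta k^p,\qquad a_k=\theta_0\mu_k,\qquad X_k=\sigma^{-1}\lambda_k^{\gamma}\,(U,h_k),\qquad x_k=X_k(0).
\]
The rescaled modes $X_k$ are independent, and
\begin{equation}\label{eq:OU}
\mathrm{d}X_k=-a_kX_k\dif t+\mathrm{d}w_k,\qquad X_k(t)\sim\cN\Big(x_ke^{-a_kt},\ \frac{1-e^{-2a_kt}}{2a_k}\Big).
\end{equation}
With $\tau=T/M$ and $t_i=i\tau$, the MLE and the discretized MLE of \cite{CDK19} read
\[
\widehat\theta_{N,T}=-\frac{\sum_{k=1}^N\mu_k\int_0^TX_k\dif X_k}{\sum_{k=1}^N\mu_k^2\int_0^TX_k^2\dif t},\qquad
\widetilde\theta_{N,M,T}=-\frac{\sum_{k=1}^N\mu_k\sum_{i=1}^MX_k(t_{i-1})\,[X_k(t_i)-X_k(t_{i-1})]}{\sum_{k=1}^N\mu_k^2\sum_{i=1}^MX_k^2(t_{i-1})\,\tau}.
\]
To handle them together, set $\ut=t_{i-1}$ for $t\in[t_{i-1},t_i)$, and regard continuous observation as the case $M=\infty$, $\tau=0$, $\ut=t$. In both cases the denominator is
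\[
I=\sum_{k=1}^NZ_k,\qquad Z_k=\mu_k^2\int_0^TX_k^2(\ut)\dif t .
\]

Fix $T_0>0$. \emph{Unless stated otherwise, limits are taken along an arbitrary sequence of triples $(N,M,T)$ with $N\to\infty$, $T\ge T_0$ and $2\le M\le\infty$.} This covers both fixed $T$ and $T\to\infty$. The restriction $M\ge2$ ensures that $I>0$ almost surely. The letters $c,C$ denote positive constants that do not vary along the sequence. We write
\begin{equation}\label{eq:scales}
m=\E I,\qquad v=\frac{T}{2\theta_0}\sum_{k=1}^N\mu_k\simeq\Upsilon^2\,TN^{p+1},\qquad r=\mu_N\tau,\qquad A=\sum_{k=1}^N\mu_kx_k^2,
\end{equation}
where $\Upsilon^2=\varpi^\beta/((4\beta/d+2)\theta_0)$. Subscripts are added when the dependence on $N$ or $T$ matters. Some statements require the initial value to be negligible, in the sense that
\begin{equation}\label{eq:IC}
A/v\to0 .
\end{equation}
This is trivially true when $U_0=0$, the case considered in the proofs of \cite{CDK19}.

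\begin{lemma}\label{lem:I}
\textup{(i)} For large $N$ we have $m\ge v/3$ and $\Var(I/m)\le C/N$. In particular, $I/m\to1$ in probability.

\textup{(ii)} If $r$ is bounded and \eqref{eq:IC} holds, then $m/v\to1$.
\end{lemma}

The second lemma records two standard consequences of the Brownian time change.

\begin{lemma}\label{lem:L}
Let $L$ be a continuous local martingale with $L_0=0$.

\textup{(i)} For all $\varepsilon,b>0$,
\[
\bP\big(\text{there is $t$ with }\langle L\rangle_t\ge b\text{ and }|L_t|>\varepsilon\langle L\rangle_t\big)\le\frac1{\varepsilon^2b}.
\]

\textup{(ii)} Let $L$ and the numbers $T,m>0$ vary along a sequence. If $\langle L\rangle_T/m\to1$ in probability, then $L_T/\sqrt m\tod\cN(0,1)$.
\end{lemma}

\section{Asymptotics of the MLE under continuous observation}\label{sec:cont}

In this section $M=\infty$, so that $r=0$. Stochastic integrals are taken in their continuous versions.

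\begin{theorem}\label{th:cont}
For every $U_0$,
\begin{equation}\label{eq:strong}
\lim_{N\to\infty}\ \sup_{T\ge T_0}|\widehat\theta_{N,T}-\theta_0|=0\quad\text{with probability one},
\end{equation}
and $\sqrt m\,(\widehat\theta_{N,T}-\theta_0)\tod\cN(0,1)$. Under \eqref{eq:IC}, and in particular for $U_0=0$,
\begin{equation}\label{eq:cltc}
\sqrt T\,N^{\frac\beta d+\frac12}\,(\widehat\theta_{N,T}-\theta_0)\tod\cN\Big(0,\frac{(4\beta/d+2)\theta_0}{\varpi^\beta}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $L^N_t=\sum_{k=1}^N\mu_k\int_0^tX_k\dif w_k$. By \eqref{eq:OU},
\[
\theta_0-\widehat\theta_{N,T}=L^N_T/I_{N,T},\qquad \langle L^N\rangle_T=I_{N,T}.
\]
Lemmas~\ref{lem:I}(i) and~\ref{lem:L}(ii), with Slutsky's theorem, give $\sqrt m\,L_T^N/I_{N,T}\tod\cN(0,1)$. Under \eqref{eq:IC} we have $m\simeq v\simeq\Upsilon^2TN^{p+1}$, which yields \eqref{eq:cltc}.

By Lemma~\ref{lem:I}(i) and Chebyshev's inequality, $\bP(I_{N,T_0}<cN^{p+1})\le C/N$. Apply the Borel--Cantelli lemma along $N=2^j$. Since $I_{N,T}$ increases in both $N$ and $T$, almost surely
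\[
I_{N,T}\ge b_N:=c\,(N/2)^{p+1}\qquad\text{for all large $N$ and all $T\ge T_0$.}
\]
Now $\sum_N1/b_N<\infty$. So Lemma~\ref{lem:L}(i) and the Borel--Cantelli lemma show that, for each $\varepsilon>0$, almost surely $\sup_{T\ge T_0}|L^N_T|/I_{N,T}\le\varepsilon$ for all large $N$. This proves \eqref{eq:strong}.
\end{proof}

\begin{remark}
Condition \eqref{eq:IC} is necessary for \eqref{eq:cltc}. Indeed, by the theorem, \eqref{eq:cltc} holds exactly when $m/v\to1$. Formula \eqref{eq:EZ} below, in which now $J_k=(1-e^{-2a_kT})/(2a_k)$, gives $m\ge v-CN+cA$, so $m/v\to1$ forces \eqref{eq:IC}. The condition is not automatic. If $x_k=k^\eta$ with $0<\eta<(\gamma-s)/d-1/2$, then $U_0\in H^s$, but $A/v\to\infty$ for $T=\log N$.
\end{remark}

\section{Asymptotics of the discretized MLE}\label{sec:disc}

Now let $M<\infty$, and abbreviate $\widetilde\theta=\widetilde\theta_{N,M,T}$. Note that $r\simeq\varpi^\beta TN^{p}/M$. Inserting the exact relation
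\[
X_k(t_i)=e^{-a_k\tau}X_k(t_{i-1})+\int_{t_{i-1}}^{t_i}e^{-a_k(t_i-t)}\dif w_k(t)
\]
into the numerator of $\widetilde\theta$, we obtain
\begin{equation}\label{eq:dec}
\theta_0-\widetilde\theta=R+\frac{L_T}{I},\qquad R=\theta_0-F(\theta_0),
\end{equation}
where
\[
F(\theta)=\sum_{k=1}^N\frac{Z_k}{I}\,f_k(\theta),\qquad f_k(\theta)=\frac{1-e^{-\theta\mu_k\tau}}{\mu_k\tau}=\int_0^\theta e^{-z\mu_k\tau}\dif z,
\]
and $L$ is the continuous martingale
\[
L_u=\sum_{k=1}^N\mu_k\int_0^{u\wedge T}X_k(\ut)\,e^{-a_k(\ut+\tau-t)}\dif w_k(t).
\]
The weights $Z_k/I$ sum to one, and $0\le1-e^{-z\mu_k\tau}\le zr$ for $z\ge0$ and $k\le N$. Also, the exponential factors in $L$ lie between $e^{-\theta_0r}$ and $1$. Hence, pathwise,
\begin{equation}\label{eq:path}
0\le R\le\theta_0^2\,r/2,\qquad e^{-2\theta_0r}I\le\langle L\rangle_T\le I .
\end{equation}
In particular $\E L_T^2\le m$. Since $m\to\infty$, Lemmas~\ref{lem:I}(i) and~\ref{lem:L}(ii) give
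\begin{equation}\label{eq:noise}
\frac{L_T}{I}\to0\ \text{ in probability},\qquad\text{and}\qquad \sqrt m\,\frac{L_T}{I}\tod\cN(0,1)\ \text{ if } r\to0 .
\end{equation}
The sufficiency statements below follow directly from \eqref{eq:dec}--\eqref{eq:noise}. The next lemma is needed only for the converses.

\begin{lemma}\label{lem:R}
Assume \eqref{eq:IC}. If $r$ is bounded, then $\bP(R\ge cr)\to1$ for some $c>0$. If $r\to\infty$, then $R\to\theta_0$ in probability.
\end{lemma}

\begin{theorem}\label{th:cons}
For every $U_0$, we have $\widetilde\theta_{N,M,T}\to\theta_0$ in probability provided that
\begin{equation}\label{eq:C1}
\frac{TN^{2\beta/d}}{M}\to0 .
\end{equation}
Under \eqref{eq:IC}, this condition is also necessary, and $\widetilde\theta_{N,M,T}\to0$ in probability if $TN^{2\beta/d}/M\to\infty$.
\end{theorem}

\begin{proof}
By \eqref{eq:dec} and \eqref{eq:noise}, $\theta_0-\widetilde\theta-R\to0$ in probability. Condition \eqref{eq:C1} says that $r\to0$, and then $R\to0$ by \eqref{eq:path}. If it fails, then $r$ has a limit in $(0,\infty]$ along a subsequence, and there $R\not\to0$ by Lemma~\ref{lem:R}. The last assertion follows from the second part of that lemma.
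\end{proof}

Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{th:norm}
Assume \eqref{eq:IC}. Then
\begin{equation}\label{eq:cltd}
\sup_{x\in\mathbb{R}}\Big|\bP\Big(\Upsilon\sqrt T\,N^{\frac\beta d+\frac12}\,(\theta_0-\widetilde\theta_{N,M,T})\le x\Big)-\Phi(x)\Big|\to0
\end{equation}
if and only if
\begin{equation}\label{eq:C2}
\frac{T^3N^{\frac{6\beta}{d}+1}}{M^2}\to0 .
\end{equation}
\end{theorem}

\begin{proof}
Since $\Phi$ is continuous, \eqref{eq:cltd} is equivalent to $\sqrt v\,(\theta_0-\widetilde\theta)\tod\cN(0,1)$. Condition \eqref{eq:C2} says that $\sqrt v\,r\to0$. Each of the two statements implies $r\to0$, the first by Theorem~\ref{th:cons}, so we may assume this. Then $m\simeq v$, and in
\[
\sqrt v\,(\theta_0-\widetilde\theta)=\sqrt v\,R+\sqrt v\,L_T/I
\]
the last term tends in law to $\cN(0,1)$ by \eqref{eq:noise}. If $\sqrt v\,r\to0$, then $\sqrt v\,R\to0$ by \eqref{eq:path}, and \eqref{eq:cltd} follows. If $\sqrt v\,r\ge\delta>0$ along a subsequence, then along it Lemma~\ref{lem:R} gives $\limsup\bP(\theta_0-\widetilde\theta\le0)\le\Phi(-c\delta)<\Phi(0)$, and \eqref{eq:cltd} fails.
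\end{proof}

\begin{remark}\label{rem:false}
In \cite[Theorem~4.4]{CDK19}, consistency is asserted when $T^2N^{4\beta/d-1}/M^2\to0$, and also for fixed $M,T$ when $4\beta<d$. In \cite[Theorem~4.5]{CDK19}, the limit \eqref{eq:cltd} is asserted when
\begin{equation}\label{eq:old}
T^3N^{6\beta/d}/M^2\to0\qquad\text{or}\qquad TN^{2\beta/d}/M\to0 .
\end{equation}
Take $d=\beta=\gamma=1$, $U_0=0$, and either $T=1$ or $T=\log N$.
\begin{itemize}
\item For $M=\lceil N^{7/4}\rceil$ we have $T^2N^3/M^2\to0$ but $TN^2/M\to\infty$. Thus $\widetilde\theta$ converges to $0$ and not to $\theta_0$.
\item For $M=\lceil N^{13/4}\rceil$ both conditions in \eqref{eq:old} hold, but $T^3N^7/M^2\to\infty$. Thus \eqref{eq:cltd} fails.
\end{itemize}
Moreover, for $U_0=0$ and fixed $M\ge2$ and $T$, Theorem~\ref{th:cons} gives $\widetilde\theta\to0$ for all $\beta$ and $d$. The missing factor $N$ can be traced to the proof of \cite[Lemma~4.2]{CDK19}. There the second moment of a sum over $k$ is replaced by the sum of the second moments, although the summands are not centered.
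\end{remark}

The conclusion \eqref{eq:cltd} can be recovered throughout the range \eqref{eq:old} by changing the estimator. The function $F$ is strictly increasing and is computable from the sampled data. Let $\theta^*$ be the solution of $F(\theta^*)=\widetilde\theta$, and put $\theta^*=0$ if there is none.

\begin{theorem}
Assume \eqref{eq:IC} and either condition in \eqref{eq:old}. Then \eqref{eq:cltd} holds with $\theta^*$ in place of $\widetilde\theta_{N,M,T}$.
\end{theorem}

\begin{proof}
Either condition implies $r\to0$, so $\widetilde\theta\to\theta_0$ in probability. We have $F(0)=0$ and $e^{-2\theta_0r}\le F'\le1$ on $[0,2\theta_0]$. Therefore, with probability tending to one, the solution $\theta^*$ exists and lies in this interval. On that event $F(\theta_0)-F(\theta^*)=L_T/I$ by \eqref{eq:dec}, so the mean value theorem gives $\theta_0-\theta^*=\kappa L_T/I$ with $1\le\kappa\le e^{2\theta_0r}$. Now use \eqref{eq:noise} and $m\simeq v$.
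\end{proof}

\appendix
\section{Proofs of the lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:I}]
By \eqref{eq:OU}, and since $\ut\ge\max(t-\tau,0)$,
\begin{equation}\label{eq:EZ}
\E Z_k=\frac{\mu_k}{2\theta_0}(T-J_k)+\mu_k^2x_k^2J_k,\qquad J_k:=\int_0^Te^{-2a_k\ut}\dif t\le\tau+\frac1{2a_k}.
\end{equation}
Summing over $k$ gives
\[
\Big(1-\frac1M\Big)v-\frac{N}{4\theta_0^2}\le m\le v+\Big(r+\frac1{2\theta_0}\Big)A .
\]
As $N/v\to0$ and $M\ge2$, we get $m\ge v/3$ for large $N$. Part (ii) follows as well, because $1/M=r/(T\mu_N)\to0$ when $r$ is bounded.

If $\xi\sim\cN(b,\rho^2)$, then $\Var(\xi^2)=2\rho^4+4b^2\rho^2\le4\rho^2\,\E\xi^2$. For $\xi=X_k(\ut)$ we have $\rho^2\le1/(2a_k)$, so the Cauchy--Schwarz inequality yields
\[
\Var Z_k\le\mu_k^4\,T\int_0^T\Var\big(X_k^2(\ut)\big)\dif t\le\frac{2T\mu_k}{\theta_0}\,\E Z_k .
\]
By independence and \eqref{eq:scales}, $\Var(I/m)\le2T\mu_N/(\theta_0m)\le C/N$ for large $N$.
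\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:L}]
We use the Dambis--Dubins--Schwarz theorem \cite[Chapter~V, Theorems~1.6 and~1.7]{RY99}: a continuous local martingale with $L_0=0$ can be written as $L_t=B(\langle L\rangle_t)$, where $B$ is a standard Brownian motion on a possibly enlarged probability space.

(i) The event in question implies $\sup_{0<u\le1/b}|uB(1/u)|>\varepsilon$. Since $uB(1/u)$ is a Brownian motion, Doob's inequality bounds its probability by $1/(\varepsilon^2b)$.

(ii) The process $W(u)=B(mu)/\sqrt m$ is a Brownian motion, and for $\varepsilon>0$ and $0<\delta<1$,
\[
\bP\big(|L_T/\sqrt m-W(1)|>\varepsilon\big)\le\bP\big(|\langle L\rangle_T/m-1|>\delta\big)+\bP\Big(\sup_{|u-1|\le\delta}|W(u)-W(1)|>\varepsilon\Big).
\]
The first term on the right tends to zero. The second is constant along the sequence and tends to zero with $\delta$. As $W(1)\sim\cN(0,1)$, the claim follows.
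\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:R}]
Let $r$ be bounded, and put $n=\lfloor N/2\rfloor$. Then $\mu_n/\mu_N\to2^{-p}$, $v_n/v_N\to2^{-p-1}$ and $A_n\le A_N$. Hence both parts of Lemma~\ref{lem:I} apply to $(n,M,T)$ as well as to $(N,M,T)$, and $I_n/I_N\to2^{-p-1}<1/2$ in probability. The numbers $\theta_0-f_k(\theta_0)$ are nonnegative and nondecreasing in $k$. So, on the event $I_n\le I_N/2$,
\[
R\ge\frac12\big(\theta_0-f_n(\theta_0)\big)=\frac12\int_0^{\theta_0}(1-e^{-z\mu_n\tau})\dif z\ge cr,
\]
where the last step uses that $\mu_n\tau$ is bounded and comparable to $r$.

Now let $r\to\infty$. We have $0\le f_k(\theta_0)\le\min\{\theta_0,1/(\mu_k\tau)\}$, and hence $f_k(\theta_0)J_k\le3/(2\mu_k)$. By \eqref{eq:EZ},
\[
\E\big[I\,F(\theta_0)\big]=\sum_{k=1}^Nf_k(\theta_0)\,\E Z_k\le\frac{NT}{2\theta_0\tau}+\frac32A\le\frac{Cv}{r}+\frac32A=o(v).
\]
Since $\bP(I\ge v/6)\to1$ by Lemma~\ref{lem:I}(i), Markov's inequality gives $F(\theta_0)\to0$, that is, $R\to\theta_0$, in probability.
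\end{proof}

\end{document}
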